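# Exact Nash Equilibria of Nonconvex Aggregative Games under a Random Common Tariff

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study exact pure Nash equilibria of aggregative games with $N$ heterogeneous players, arbitrary compact strategy sets in the unit ball, and arbitrary lower semicontinuous private costs. If the price is a gradient with Lipschitz Jacobian, a Gaussian perturbation of size $r$ of the linear and quadratic cost terms common to all players yields an equilibrium with probability $1-O(1/(Nr))$. The dimension enters only through the Gaussian width of the strategy sets. The result fails for every non-gradient price, it can fail if the quadratic term is not perturbed, and the order $1/N$ is optimal over this class of prices. For strongly monotone gradient prices and uniformly separated strategies, we give a decentralized algorithm that reaches an exact equilibrium for most linear tariffs in $O(\log N)$ rounds. If moreover the strategies lie in a lattice, as in electric vehicle charging at standard rates, the fraction of linear tariffs without an equilibrium is $O(N^{-2})$, and this order is attained.

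## I. INTRODUCTION

A liberalized electricity market brings together many consumers and producers who interact through a price. An operating point is credible only if no participant gains by leaving it, and it is useful only if it can be found with little communication.

Mean field game theory [4], [5] treats such systems by passing to an infinite population. For the charging of plug-in electric vehicles (PEVs), it gives decentralized schemes whose outcome is an $\varepsilon$-Nash equilibrium [2], [3]. Paccagnan, Kamgarpour and Lygeros [1] asked whether the finite game has an exact Nash equilibrium (NE), and how to reach one. They answered both questions for convex monotone games by means of variational inequalities.

Convexity excludes on/off chargers, start-up costs and most nonlinear battery dynamics. Without it, the general results return to approximation: Liu, Oudjane and Wan [6] obtain pure $O(1/N)$-equilibria for Lipschitz prices. The difficulty is real. Already in weighted congestion games, only affine and certain exponential families of costs guarantee a pure NE [7], and a potential for the mean field game need not give one for the finite game [8]. Exact existence is known under special structure, such as a potential [9] or a scalar aggregate with decreasing best replies [10], [11]. Carmona and Podczeck [12], [13] prove it for large games with a generic distribution of payoff functions. For an optimal stopping game, [14] shows that a mean field equilibrium need not be a limit of exact equilibria.

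In this paper the population is fixed arbitrarily. Only the tariff, which is common to all players, is perturbed, and the perturbation may vanish as $N$ grows.

We make three contributions. First, we prove that every large population has an exact pure NE for most tariffs if and only if the price is a gradient. No convexity or monotonicity is needed, and the existence result extends to coupling constraints and to infinite dimensional aggregates. Second, for strongly monotone gradient prices and separated strategies, we design a decentralized algorithm that, for most tariffs, turns a corrected mean field solution into an exact NE by moving a bounded number of players. Third, for such prices and lattice strategies, we find the worst case order $N^{-2}$ of the set of tariffs without an NE.

Section II formulates the game and proves the existence and nonexistence results. Section III presents the algorithm. Section IV treats the charging problem, and Section V concludes.

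### Notation

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\langle\cdot,\cdot\rangle$ for the corresponding inner products. $B$ is the closed unit ball of $\mathbb R^m$, $\mathbb S$ is the space of symmetric $m\times m$ matrices, and $\mathcal E=\mathbb R^m\times\mathbb S$. $Dg$ is the Jacobian of $g$. An operator $T$ is monotone if $\langle T(w)-T(w'),w-w'\rangle\ge0$ for all $w,w'$.

The Gaussian width of a bounded set $K$ is $\gamma(K)=\mathbb E\sup_{x\in K}\langle\xi,x\rangle$, with $\xi$ standard Gaussian. It is unchanged by translations and by taking convex hulls, and $\gamma(B)\le\sqrt m$. By the Sudakov–Fernique inequality [15, Ch. 7], $\gamma(\phi(K))\le\ell\,\gamma(K)$ for every $\ell$-Lipschitz map $\phi$ between Euclidean spaces.

## II. AGGREGATIVE GAMES AND NONCONVEX VARIATIONAL INEQUALITIES

We first show that a monotone variational inequality over an arbitrary compact set is solvable for many linear terms. We then apply this to the game.

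### A. Game formulation

Player $i=1,\dots,N$ chooses $x_i\in K_i$ to minimize
$$J_i(x)=f_i(x_i)+x_i^\top Qx_i+\big(g(\sigma(x))+c\big)^\top x_i,\qquad \sigma(x)=\frac1N\sum_{j=1}^Nx_j. \tag{1}$$
We call $(K_i,f_i)_{i=1}^N$ the *population*, $g:\mathbb R^m\to\mathbb R^m$ the *price* and $\theta=(c,Q)\in\mathcal E$ the *tariff*. The game of [1] has $f_i=0$ and convex $K_i$. The following is assumed throughout.

**Assumption 1:** Each $K_i\subset B$ is nonempty and compact, and each $f_i:K_i\to\mathbb R$ is lower semicontinuous. The price is differentiable, and $|Dg(y)-Dg(z)|\le L|y-z|$ for some $L>0$.

We call $g$ a *gradient price* if $g=\nabla G$ on $B$ for some $G$, that is, if $Dg$ is symmetric on $B$. This holds whenever each component of $g$ depends only on the corresponding component of $\sigma$.

**Definition 1 (Nash Equilibrium):** Let $X\subset\prod_iK_i$ be a nonempty compact set of feasible profiles. A profile $x\in X$ is an NE if $J_i(x')\ge J_i(x)$ whenever $x'\in X$ differs from $x$ only in the strategy of player $i$. It is strict if the inequality is strict for $x'\ne x$.

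A proper subset $X$ describes coupling constraints. Except in Theorem 1, we take $X=\prod_iK_i$.

### B. Tools from variational inequalities

**Definition 2 (Solvable Parameter):** Let $X$ be a nonempty compact metric space, $F:X\to\mathbb R$ lower semicontinuous, $w:X\to\mathbb R^n$ continuous, and $T:\mathbb R^n\to\mathbb R^n$ continuous and monotone. We call $\theta\in\mathbb R^n$ solvable if some $x\in X$ satisfies
$$F(x')-F(x)+\langle\theta+T(w(x)),\,w(x')-w(x)\rangle\ge0\qquad\forall x'\in X. \tag{2}$$

By compactness and lower semicontinuity, the set $\Sigma$ of solvable parameters is closed.

**Lemma 1:** There is a measurable map $\omega:\mathbb R^n\to w(X)$ such that, for every Borel function $\psi\ge0$,
$$\int_\Sigma\psi(\theta)\,d\theta\ \ge\ \int_{\mathbb R^n}\psi\big(\eta-T(\omega(\eta))\big)\,d\eta. \tag{3}$$

*Proof:* The function $V(\eta)=\min_x\{F(x)+\langle\eta,w(x)\rangle\}$ is concave and Lipschitz, hence differentiable almost everywhere. At a point of differentiability every minimizer $x$ has $w(x)=\nabla V(\eta)=:\omega(\eta)$. Such an $x$ solves (2) for $\theta=\Gamma(\eta):=\eta-T(\omega(\eta))$. Thus $\Gamma(\eta)\in\Sigma$ for almost every $\eta$.

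Let $\chi_k$ be standard mollifiers, and put $V_k=V*\chi_k$ and $T_k=T*\chi_k+\mathrm{Id}/k$. Both are smooth, $V_k$ is concave and $T_k$ is strictly monotone. The maps $\Gamma_k=\mathrm{Id}-T_k\circ\nabla V_k$ converge to $\Gamma$ almost everywhere.

Each $\Gamma_k$ is injective. Indeed, let $\Gamma_k(\eta)=\Gamma_k(\eta')$ and write $a=\nabla V_k(\eta)$, $a'=\nabla V_k(\eta')$. Then
$$\langle T_k(a)-T_k(a'),a-a'\rangle=\langle\eta-\eta',a-a'\rangle\le0,$$
so $a=a'$ and $\eta=\eta'$.

Moreover $D\Gamma_k=I+AH$, where $A+A^\top\succeq0$ and $H=-D^2V_k\succeq0$. Its determinant equals that of $I+H^{1/2}AH^{1/2}$, whose eigenvalues have real part at least one. Hence $|\det D\Gamma_k|\ge1$, and $\int\psi\circ\Gamma_k\le\int\psi$.

For continuous $\psi\ge0$, Fatou's lemma gives $\int\psi\circ\Gamma\le\int\psi$. The image of Lebesgue measure under $\Gamma$ is therefore at most Lebesgue measure on open sets, and so on all Borel sets. Integrating $\psi\mathbf 1_\Sigma$ gives (3). ∎

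The comparison of volumes along minimizers of tilted functions comes from Jensen's lemma [16, Lemma A.3]. A discrete counterpart is the winner gap estimate of smoothed analysis [17]. What matters below is that $T$ need not be a gradient.

### C. Existence of NE: gradient prices

Let $g=\nabla G$ on $B$, and put $S(x)=\frac1N\sum_ix_ix_i^\top$. For $M\in\mathbb S$ define
$$P_M(x)=G(\sigma(x))+\frac1N\sum_if_i(x_i)+c^\top\sigma(x)+\Big\langle Q+\frac M{2N},S(x)\Big\rangle .$$
For an affine price with Jacobian $M$, the function $NP_M$ is the classical exact potential, see [9] and [1, Remark 3]. In general the right matrix depends on the profile.

**Lemma 2:** Let $x'$ differ from $x$ only by $x_i'=x_i+v$, and let $M=Dg(\sigma(x))$. Then
$$\big|J_i(x')-J_i(x)-N(P_M(x')-P_M(x))\big|\le\frac{5L|v|^2}{6N^2}.$$

*Proof:* Write $\sigma=\sigma(x)$ and $\sigma'=\sigma+v/N$. The expression inside the absolute value is
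$$g(\sigma')^\top x_i'-g(\sigma)^\top x_i-N\big(G(\sigma')-G(\sigma)\big)-\frac{2v^\top Mx_i'-v^\top Mv}{2N}.$$
By Taylor's formula,
$$g(\sigma')=g(\sigma)+\frac{Mv}N+e_1,\qquad N\big(G(\sigma')-G(\sigma)\big)=g(\sigma)^\top v+\frac{v^\top Mv}{2N}+e_2,$$
with $|e_1|\le L|v|^2/(2N^2)$ and $|e_2|\le L|v|^3/(6N^2)$. After substitution only $e_1^\top x_i'-e_2$ remains. Since $|x_i'|\le1$ and $|v|\le2$, the bound follows. ∎

**Theorem 1 (Existence):** Let $g$ be a gradient price. Fix any population, any nonempty compact feasible set $X$, any $\theta_0\in\mathcal E$ and any $r>0$. Let $\theta=\theta_0+r\xi$, with $\xi$ standard Gaussian in $\mathcal E$. Then the game has a strict NE with probability at least
$$1-\frac{7(1+\gamma)L}{Nr},\qquad\text{where }\gamma=\gamma\Big(\bigcup_iK_i\Big)\le\sqrt m. \tag{4}$$

*Proof:* Let $\alpha=2L/N$ and let $\pi$ be the projection onto $B$. In Definition 2, with $\mathcal E$ in place of $\mathbb R^n$, take $w=(\sigma,S)$ and
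$$F(x)=G(\sigma(x))+\frac1N\sum_if_i(x_i)-\frac\alpha2|w(x)|^2,\qquad T(\sigma,S)=\alpha(\sigma,S)+\Big(0,\frac{Dg(\pi\sigma)}{2N}\Big).$$
The second term of $T$ is $L/(2N)$-Lipschitz, so $T$ is monotone.

Suppose that $x$ solves (2), and put $M=Dg(\sigma(x))$. Completing the square turns (2) into
$$P_M(x')-P_M(x)\ge\frac\alpha2|w(x')-w(x)|^2\qquad\forall x'\in X.$$
A unilateral deviation by $v$ has $|w(x')-w(x)|\ge|v|/N$. By Lemma 2 it raises the deviator's cost by at least $L|v|^2/(6N^2)$. Thus every tariff in $\Sigma$ admits a strict NE.

To bound the probability of $\Sigma$, apply (3) to the density of $\theta$ and substitute $\eta=\theta_0+T(0)+r\xi$. With $\tau=T(\omega(\eta))-T(0)$, we obtain
$$\mathbb P(\theta\in\Sigma)\ge\mathbb E\exp\Big(\frac{\langle\xi,\tau\rangle}r-\frac{|\tau|^2}{2r^2}\Big)\ge1+\frac{\mathbb E\langle\xi,\tau\rangle}r-\frac{\mathbb E|\tau|^2}{2r^2}.$$
Let $K=\bigcup_iK_i$. The vector $\tau$ has the form
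$$\tau=\Big(\alpha\sigma,\ \alpha S+\frac{Dg(\sigma)-Dg(0)}{2N}\Big),$$
with $\sigma\in\operatorname{conv}K$ and $S\in\operatorname{conv}\{aa^\top:a\in K\}$. The map $a\mapsto aa^\top$ is 2-Lipschitz on $B$, and $Dg$ is $L$-Lipschitz. Therefore
$$-\mathbb E\langle\xi,\tau\rangle\le\Big(3\alpha+\frac L{2N}\Big)\gamma=\frac{13L\gamma}{2N},\qquad|\tau|\le\Big(2\sqrt2+\frac12\Big)\frac LN .$$
With $\delta=L/(Nr)$ this gives $\mathbb P(\theta\notin\Sigma)\le7\gamma\delta+6\delta^2$. The bound (4) follows if $\delta\le1$ and is trivial otherwise. ∎

Since $m$ enters (4) only through $\gamma$, the aggregate may be infinite dimensional.

**Corollary 1 (Mean field interactions):** Replace $\mathbb R^m$ by a separable Hilbert space. Let $g=\nabla G$, with $Dg$ being $L$-Lipschitz in the Hilbert–Schmidt norm. Replace the tariff terms in (1) by $rZ(x_i)$, where $Z$ is a centered Gaussian field on $K=\bigcup_iK_i$ with covariance $\langle a,b\rangle+\langle a,b\rangle^2$. Assume that $Z$ has continuous paths. Then an NE exists with probability at least (4), where $\gamma$ is the supremum of the widths of the finite dimensional orthogonal projections of $K$.

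*Proof:* Let $\Pi_m$ be the projection onto the first $m$ vectors of an orthonormal basis. Realize $Z(a)$ as the $L^2$ limit of
$$Z_m(a)=\xi_m^\top\Pi_ma+(\Pi_ma)^\top\Xi_m\Pi_ma,$$
where $(\xi_m,\Xi_m)$ are nested standard Gaussian vectors of $\mathbb R^m\times\mathbb S$. Then $Z_m=\mathbb E[Z\mid\xi_m,\Xi_m]$. Martingale convergence in $C(K)$ shows that $Z_m\to Z$ uniformly, almost surely.

Consider the game with costs $f_i(x_i)+rZ_m(x_i)+\langle g(\Pi_m\sigma),\Pi_mx_i\rangle$. Minimizing $f_i$ over the fibers of $\Pi_m$ reduces it to a game of Theorem 1. By Fatou's lemma, with probability at least (4), infinitely many of these games have an NE. The terms other than $f_i$ converge uniformly and $f_i$ is lower semicontinuous. Hence any limit point of these equilibria is an NE of the original game. ∎

If $x_i$ is a kernel embedding of the trajectory of player $i$, then $\sigma$ represents the whole empirical distribution, and $\langle g(\sigma),x_i\rangle$ is the first variation of $G$. Corollary 1 thus applies to the $N$-player open loop versions of deterministic potential mean field games with this smoothness.

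**Remark 1:** In [1], convexity and monotonicity give existence and uniqueness for every tariff. Here both hypotheses are dropped, at the expense of uniqueness and of a small set of tariffs. In contrast to [6], the equilibrium is exact. In contrast to [12], [13], no genericity is required of the population, and the bound is explicit for each $N$.

### D. Nonexistence of NE: necessity of the assumptions

**Theorem 2 (Necessity):**

(a) If $g$ is not a gradient price, there are populations with at most two strategies per player such that, for every $\theta_0$ and $r$, the probability of having no NE stays bounded away from zero as $N\to\infty$.

(b) For $m=3$ there is a polynomial gradient price, together with populations, such that the same happens when $Q=0$ is fixed and only $c$ is Gaussian.

(c) For $m=1$ there are populations and prices $g_N$ with $L\le21$ for which, with $\theta_0$ and $r$ fixed, the probability of having no NE is of order $1/N$.

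We need a construction that is used again in Section IV. Fix linearly independent $v_1,v_2$ and points $a_0,a_1,a_2\in B$ with $a_l+v_l\in B$. Form two groups of $k\le N/2$ players. The $j$-th player of group $l$ is either *off*, at $a_l$ with private cost $0$, or *on*, at $a_l+v_l$ with private cost $jh/N$. The remaining players have the single strategy $a_0$. Let $\sigma_{pq}$ be the aggregate when $p$ and $q$ players of the two groups are on, and put
$$U_1(p,q)=g(\sigma_{pq})^\top(a_1+v_1)-g(\sigma_{p-1,q})^\top a_1,$$
$$U_2(p,q)=g(\sigma_{pq})^\top(a_2+v_2)-g(\sigma_{p,q-1})^\top a_2 .$$
The tariff affects incentives only through $y_l=c^\top v_l+(2a_l+v_l)^\top Qv_l$, for $l=1,2$.

**Lemma 3:** Suppose that, for some $0<\beta\le1/N$ and all admissible $p,q$,
$$U_1(p,q+1)-U_1(p,q)\ge\beta,\qquad U_2(p+1,q)-U_2(p,q)\le-\beta .$$
Then, for a suitable $h$ depending only on $g$, there is no NE on a set of $(y_1,y_2)$ of area $k^2\beta^2$. This set lies in a bounded region independent of $N$.

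*Proof:* Put $D_1(p,q)=y_1+ph/N+U_1(p,q)$ and $D_2(p,q)=y_2+qh/N+U_2(p,q)$. Each $U_l$ is bounded and changes by $O(1/N)$ per step. For large $h$, therefore, $D_1$ increases in $p$ and $q$, while $D_2$ decreases in $p$ and increases in $q$, always by at least $\beta$ per step.

Consider an NE with counts $(p',q')$. If $p'\ge1$, some player of group 1 with index at least $p'$ is on, so $D_1(p',q')\le0$. If $p'<k$, some player with index at most $p'+1$ is off, so $D_1(p'+1,q')\ge0$. The analogous conditions hold for group 2.

For $1\le p,q\le k$, the inequalities $0<D_1(p,q)<\beta$ and $-\beta<D_2(p,q)<0$ define a square of values $(y_1,y_2)$. In this square every pair $(p',q')$ violates one of the conditions above:

- If $p'\ge p$ and $q'\ge q$, then $D_1(p',q')\ge D_1(p,q)>0$.
- If $p'<p$ and $q'\ge q$, then $D_2(p',q')\ge D_2(p-1,q)>0$.
- If $p'<p$ and $q'<q$, then $D_1(p'+1,q')\le D_1(p,q-1)<0$.
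- If $p'\ge p$ and $q'<q$, then $D_2(p',q'+1)\le D_2(p,q)<0$.

At two distinct pairs $(p,q)$, either $D_1$ or $D_2$ differs by at least $\beta$. Hence the $k^2$ squares are disjoint. They lie in a bounded region because $D_l-y_l$ is bounded. ∎

*Proof of Theorem 2:* (a) Choose a rational interior point $z$ of $B$ at which $A=Dg(z)$ is not symmetric. Let $A_s$ and $A_a\ne0$ be its symmetric and skew parts. Pick $v_2$ with $A_av_2\ne0$ and, if $A_s\ne0$, also $v_2^\top A_sv_2\ne0$. Since $A_av_2\perp v_2$, the vector $A_av_2$ is not a multiple of $A_sv_2$. So some $v_1\perp A_sv_2$ has $v_1^\top A_av_2>0$, which gives
$$v_1^\top Av_2>0>v_2^\top Av_1 .$$
These inequalities force linear independence, and they allow us to take $v_1,v_2$ small and rational.

Set $a_0=a_1=a_2=z$ and $k=\lfloor bN\rfloor$. The two differences in Lemma 3 are
$$\frac{v_1^\top Av_2+O(b+1/N)}N\qquad\text{and}\qquad\frac{v_2^\top Av_1+O(b+1/N)}N .$$
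For a small constant $b>0$ and large $N$, the lemma applies with $\beta$ of order $1/N$. The area $k^2\beta^2$ is then bounded below, and so is the density of $(y_1,y_2)$ on the relevant region.

(b) We use strategies in $2B$; a rescaling brings them into $B$. Let
$$G(\sigma)=\tfrac12(\sigma_1^2-\sigma_2^2)+6\sigma_1\sigma_2\sigma_3,\qquad k=\lfloor N/3\rfloor .$$
For each sign there are $k$ players with strategies $(s,\pm3s/N,\pm1)$, $s\in[-1,1]$, and private cost $-(N^{-1}-9N^{-3})s^2/2$. There are also $k$ binary players. The $j$-th of them is off at $0$ with private cost $0$, or on at $(0,1,0)$ with private cost $2j/N$. Any remaining player stays at $0$. Note that $\sigma_3=0$ always.

Let $|c_1|\le0.1$, $-c_2\in[0.1,0.2]$ and $N$ large, and consider an NE. Let $s_\pm$ be the averages of $s$ in the first two groups, and put
$$e=\frac{3k}N(s_+-s_-),\qquad y=\frac N2(\sigma_2-c_2).$$
Binary player $j$ can be on only if $j\le y$, and off only if $j\ge y+\frac12$. If $n$ of these players are on, then $N\sigma_2=n+e$ with $|e|\le2$. It follows that $1\le y\le k-1$ and $n=\lfloor y\rfloor$.

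The derivative of the cost of a continuous player with respect to its own $s$ is $A\pm D$, where
$$A=c_1+\Big(1+\frac{18}{N^2}\Big)\sigma_1,\qquad D=\frac{3(c_2+\sigma_2)}N=\frac{6(\lfloor y\rfloor-y+e)}{N^2}.$$
A positive derivative forces $s=-1$, and a negative one forces $s=1$. If $|\sigma_1|>0.1+|D|$, every $s$ would have the sign opposite to that of $\sigma_1$, which is impossible. Hence $|s_++s_-|\le\frac12$.

If $D>0$, then $s_+=-1$ or $s_-=1$. This gives $s_+-s_-\le-\frac32$ and hence $D<0$. If $D<0$, then likewise $s_+-s_-\ge\frac32$, so $e\ge1$ and $D>0$. Therefore $D=0$, that is, $y=-Nc_2$.

Binary player $\lfloor y\rfloor+1$ is off, so the fractional part of $-Nc_2$ must be at most $\frac12$. This fails for asymptotically half of the tariffs under consideration.

(c) Let $g_N(\sigma)=N^{-2}\phi(N\sigma)$, where $\phi(u)=\frac2{\sqrt3}\sin\frac{4\pi u}3$. Form $\lfloor N/2\rfloor$ pairs, and leave any remaining player at $0$. The members of pair $j$ have strategy sets $\{\pm1\}$ and $\{\pm\frac12\}$, and private cost $-jx_i/N$. The quadratic term is constant on these sets.

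Suppose $|c-j/N|<1/(2N^2)$. In every other pair, both members have strictly dominant strategies of the same sign. Together these pairs contribute a multiple of the period $\frac32$ to $N\sigma$. Now $\phi(\pm\frac12)=\pm1$ and $\phi(\pm\frac32)=0$. So the first member of pair $j$ strictly prefers to match the sign of the second, who strictly prefers not to match. There is no NE. These intervals of $c$ lie in $[0,1]$ and have total length $\lfloor N/2\rfloor/N^2$. The matching upper bound is Theorem 1. ∎

**Remark 2:** A quadratic cost term is needed for the convergence proofs of [2], [3], and it was removed in [1]. By part (b), the quadratic term matters again once convexity is dropped. By Theorem 1, it need not be positive definite, and for fixed $m$ any size $r$ with $Nr\to\infty$ suffices.

## III. ALGORITHMS

For discrete strategies the quadratic term need not be perturbed, and an NE can be computed with little communication. From now on $N\ge2$ and $Q\in\mathbb S$ is fixed, possibly zero.

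**Assumption 2:** The price satisfies $g=\nabla G$ and $\mu I\preceq Dg\preceq\Lambda I$ on $\mathbb R^m$, with $\mu>0$. Distinct points of each $K_i$ are at distance at least $\rho\in(0,2]$.

Under this assumption all constants, including those in $O(\cdot)$, depend only on $m,\mu,\Lambda,L,\rho$. We use exact real arithmetic. Divide the space of linear tariffs into cubic *cells* of side $1/N$. Write $c=c_0+t/N$, where $c_0$ is the center of the cell of $c$ and $t\in[-\frac12,\frac12]^m$.

### A. A corrected mean field solution

Given a broadcast $z\in\mathbb R^m$, player $i$ evaluates
$$\ell_i^z(a)=f_i(a)+a^\top\Big(Q+\frac{Dg(z)}{2N}\Big)a+(g(z)+c_0)^\top a$$
and its regret $R_i^z(a)=\ell_i^z(a)-\min_{K_i}\ell_i^z$.

**Lemma 4:** Under Assumption 2, an aggregator can compute $z$ and a profile $x^0$, depending on $c$ only through $c_0$, such that
$$|\sigma(x^0)-z|=O(1/N),\qquad\sum_iR_i^z(x_i^0)=O(1/N). \tag{5}$$
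It uses $O(\log N)$ rounds and receives only sums of $(x_i,x_ix_i^\top,f_i(x_i))$ over groups of players.

The proof adapts the accuracy certificates of [18] and the Shapley–Folkman rounding used in [6].

*Proof:* The map $g$ is a bijection. Let $\mathcal B\supset g(B)$ be the ball with center $g(0)$ and radius $\Lambda$. Run the central cut ellipsoid method from $\mathcal B$. At a center $p_k\in\mathcal B$, broadcast $z_k=g^{-1}(p_k)$ and let $x_i^k$ minimize $\ell_i^{z_k}$. Put $e_k=z_k-\sigma(x^k)=O(1)$. Stop if $e_k=0$, and otherwise keep the halfspace $\{p:e_k^\top(p_k-p)\ge0\}$. At a center outside $\mathcal B$, keep a halfspace containing $\mathcal B$.

If some $p\in\mathcal B$ had $e_k^\top(p_k-p)>N^{-2}$ for all $k$, then all points of $\mathcal B$ within a distance of order $N^{-2}$ of $p$ would survive. After $O(\log N)$ steps the volume of the ellipsoid rules this out. By the minimax theorem there is then a probability vector $\lambda$ with
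$$\sum_k\lambda_ke_k^\top(p_k-p)\le N^{-2}\qquad\forall p\in\mathcal B. \tag{6}$$

Let $R_{kl}=\frac1N\sum_iR_i^{z_k}(x_i^l)\ge0$. By the definition of $\ell_i^z$,
$$R_{kl}+R_{lk}=(p_k-p_l)^\top\big(\sigma(x^l)-\sigma(x^k)\big)+\frac{\langle Dg(z_k)-Dg(z_l),\,S(x^l)-S(x^k)\rangle}{2N}.$$
The last term is at most $L|z_k-z_l|/N$. Strong monotonicity and Young's inequality give
$$(e_k-e_l)^\top(p_k-p_l)\ge\frac\mu2|z_k-z_l|^2+R_{kl}+R_{lk}-\frac{L^2}{2\mu N^2}.$$
Denote $\lambda$-averages by bars. Averaging over $k$ and $l$ yields
$$Y:=\sum_k\lambda_ke_k^\top(p_k-\bar p)\ge\sum_{k,l}\lambda_k\lambda_l\Big(\frac\mu4|z_k-z_l|^2+R_{kl}\Big)-\frac{L^2}{4\mu N^2}.$$
By (6), $Y\le N^{-2}$. Hence $Y=O(N^{-2})$, and some $k$ has $\sum_l\lambda_l(|z_k-z_l|^2+R_{kl})=O(N^{-2})$. Put $z=z_k$. Then $\bar z=z+O(1/N)$ and $\bar p=g(z)+O(1/N)$.

Taking $p=g(\bar\sigma)$ in (6) gives $Y+(\bar z-\bar\sigma)^\top(\bar p-g(\bar\sigma))\le N^{-2}$. Therefore
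$$\mu|z-\bar\sigma|^2\le O(N^{-2})+O(N^{-1})|z-\bar\sigma|,$$
and $|z-\bar\sigma|=O(1/N)$. So the mixture $\lambda$ of the recorded profiles has mean aggregate $z+O(1/N)$ and expected total regret $O(1/N)$.

It remains to round this mixture. Maintain groups of players, each with a probability vector over the recorded rounds. Start with one group and the vector $\lambda$. Call a group undecided if its vector is not a unit vector. Halve every undecided group that has more than one member. Then choose new vectors for the undecided groups so as to minimize the expected total regret while keeping the expected aggregate fixed. This linear program has $m$ coupling equations, so an optimal vertex leaves at most $m$ groups undecided.

After $\lceil\log_2N\rceil$ repetitions, at most $m$ single players are undecided. Give each of them a strategy with zero regret. This moves the aggregate by at most $2m/N$, which proves (5). ∎

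### B. Decentralized repair of the mean field solution

With $z$ from Lemma 4, put $M=Dg(z)$, $u(x)=N(\sigma(x)-z)$ and
$$\Phi_t(x)=\tfrac12u(x)^\top Mu(x)+t^\top u(x)+N\sum_iR_i^z(x_i).$$
By (5) and $M\succeq\mu I$, there are positive constants $C_1,W$ such that, for all $t$ and $x$,
$$\Phi_t(x^0)\le C_1,\qquad\Phi_t(x)\ge-C_1,\qquad\Phi_t(x)\le C_1+1\ \Rightarrow\ |u(x)|\le W. \tag{7}$$
Let $X_0=\{x:|u(x)|\le W+2\}$. It contains every unilateral deviation from a profile with $|u|\le W$.

Up to an additive constant, $\Phi_t/N$ is the exact potential of the game in which $g$ is linearized at $z$. The linearization changes the price by at most $L|u|^2/(2N^2)$. Thus, if $x,x'\in X_0$ differ only in the strategy of player $i$,
$$\big|N(J_i(x')-J_i(x))-(\Phi_t(x')-\Phi_t(x))\big|\le C_2/N,\qquad C_2=L(W+2)^2. \tag{8}$$

Let $C_3\ge1$ be a Lipschitz constant of $\frac12u^\top Mu+t^\top u$ on $|u|\le W+2$, valid for all $t$. Given $\delta\in(0,1]$, set
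$$\nu=\frac{\delta\rho^2}{64m(W+2)},\qquad n_0=\Big\lceil\frac{2C_1}\nu\Big\rceil,\qquad\Psi_t(x)=\Phi_t(x)+\nu\,\#\{i:x_i\ne x_i^0\}.$$
Partition $2B$ by a grid into *bins* of diameter at most $\min\{\rho/2,\ \nu/(C_3n_0)\}$.

**Algorithm 1** (Decentralized computation of an exact NE)

1. Compute $z$ and $x^0$ as in Lemma 4, and broadcast $z$.
2. For each $a\in K_i\setminus\{x_i^0\}$, player $i$ bids the move $a-x_i^0$ at cost $R_i^z(a)-R_i^z(x_i^0)$.
3. In each bin, keep the $n_0$ cheapest bids.
4. Accept a set of at most $n_0$ kept bids, from distinct players, whose resulting profile minimizes $\Psi_t$.

The lists of step 3 can be merged along an aggregation tree, just like sums. Their size does not depend on $N$.

**Theorem 3 (Convergence in finitely many rounds):** Under Assumption 2 there is a constant $C$ with the following property. For every $\delta\in[C/N,1]$ and every cell, Algorithm 1 returns a strict NE for all $c$ in the cell outside a fraction $\delta$. It uses $O(\log N)$ rounds, and only $O(1/\delta)$ players depart from $x^0$.

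*Proof:* Let $\alpha=32\nu/\rho^2$. Apply Lemma 1 on $X_0$ with $w=u$, $F=\Psi_0-\frac\alpha2|u|^2$, $T=\alpha\,\mathrm{Id}$, and $\psi$ the indicator of $[-\frac12,\frac12]^m$. The right side of (3) is at least $1-2m\alpha(W+2)=1-\delta$. So, outside a fraction $\delta$ of the cell, some $x^\star\in X_0$ satisfies
$$\Psi_t(x)\ge\Psi_t(x^\star)+\frac\alpha2|u(x)-u(x^\star)|^2\qquad\forall x\in X_0. \tag{9}$$
Comparison with $x^0$ and (7) show that $|u(x^\star)|\le W$ and that $x^\star$ uses at most $n_0$ bids.

A player has at most one bid in each bin. If a bid used by $x^\star$ was discarded, its bin holds $n_0$ kept bids of no greater cost from other, distinct players. One of these players is not otherwise in use, and we substitute its bid. All such substitutions together move $u$ by at most $\nu/C_3\le1$. The output $\hat x$ therefore satisfies $\Psi_t(\hat x)\le\Psi_t(x^\star)+\nu$.

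By (7) and (9), $|u(\hat x)|\le W$ and $|u(\hat x)-u(x^\star)|\le\rho/4$. A unilateral deviation $x'\ne\hat x$ lies in $X_0$ and has $|u(x')-u(x^\star)|\ge3\rho/4$. By (9), $\Psi_t(x')-\Psi_t(\hat x)\ge8\nu$, so $\Phi_t(x')-\Phi_t(\hat x)\ge7\nu$. For suitable $C$ we have $\nu\ge C_2/N$, and (8) shows that the deviation strictly raises the player's cost. ∎

**Remark 3:** For separable prices, the algorithm of [6] reaches an $O(1/N)$-equilibrium in $O(N^3)$ iterations, for every tariff and without separation or strong monotonicity. Theorem 3 gives an exact NE in logarithmically many rounds under Assumption 2, for most tariffs. The work in step 4 is independent of $N$, but by enumeration it is exponential in $m$ and $1/\delta$.

## IV. CHARGING A FLEET OF PEVS

### A. Formulation of the problem

Let $x_i\ge0$ be the consumption of vehicle $i$ over $m$ hours, in units such that $|x_i|\le1$. The set $K_i$ collects the schedules allowed by the battery and the owner, and $f_i$ accounts for wear and inconvenience. The vector $c$ is a time-of-use surcharge.

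Following [1], [2], the price in hour $h$ is
$$g_h(\sigma)=0.15\Big(\frac{d_h+\sigma_h}{\bar d}\Big)^{1.5},$$
where $d_h>0$ is the inflexible demand and $\bar d$ the capacity, both per vehicle. Extending $g_h$ affinely outside $0\le\sigma_h\le1$ leaves the game unchanged and meets the conditions on the price in Assumptions 1 and 2.

Theorem 1 allows nonlinear battery dynamics, minimum charging power and shared grid constraints. For $m=24$ and $N=10^7$, the fleet size used in [1], the probability of having no NE is below $5\cdot10^{-6}L/r$. If the chargers have separated power levels and there are no shared constraints, Theorem 3 applies with $Q=0$.

### B. Commensurate charging rates

When all power levels are multiples of one unit, the exceptional set is much smaller. An NE can then fail only if three non-collinear aggregates are nearly tied. Collinear ties are resolved with a best reply potential, an idea taken from games with a scalar aggregate [11].

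**Theorem 4 (Lattice strategies):** Let Assumption 2 hold, with $K_i\subset\rho\mathbb Z^m$ for all $i$. In every cell, the fraction of tariffs $c$ without an NE is $O(N^{-2})$. Consequently, for fixed $g,Q,\rho$ and any sequence of such populations indexed by $N$, almost every $c\in\mathbb R^m$ admits an NE for all sufficiently large $N$. The exponent $2$ cannot be improved.

*Proof:* We may assume that $N$ exceeds any given constant. The set $\mathcal U=u(X_0)$ lies in a translate of $\rho\mathbb Z^m$ and has $O(1)$ points. For $u\in\mathcal U$ let
$$\varphi_t(u)=\min\{\Phi_t(x):u(x)=u\}=\varphi_0(u)+t^\top u .$$
Let $\mathcal U_t=\{u\in\mathcal U:\varphi_t(u)\le\min\varphi_t+H/N\}$, where $H$ is a constant chosen in Step 3.

If $\mathcal U_t$ contains three given non-collinear points, then two independent lattice linear forms in $t$ lie in fixed intervals of length $2H/N$. Summing over triples, this happens on a set of measure $O(H^2/N^2)$. Fix $t$ outside this set. Then $\mathcal U_t$ lies on a line $u_0+\mathbb Re$, where $u_0\in\mathcal U_t$ and $e=O(1)$ is a shortest nonzero lattice vector in its direction. We construct an NE. The constants in Steps 1 and 2 do not depend on $H$.

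*Step 1: correcting the potential along the line.* Split each $K_i$ into its intersections with lines parallel to $e$. Such a *class* consists of points $a+se$, with $a\in K_i$ fixed and $s$ in a bounded set of integers. Consider a profile with $|u|\le W$ and $u$ on the line, in which player $i$ uses $a+se$. Then $u=u_0+(s+y)e$, where the integer $y$ is determined by the class and the other players. It satisfies $|y|\le Y$ for an integer constant $Y$.

For each integer $|y|\le Y$, let $s(y)$ minimize over the class the true cost of player $i$ at the aggregate $u_0+(s+y)e$. The part of $\Phi_t$ that depends on $s$ has the form $A(s)+\kappa sy$, with $\kappa=e^\top Me\ge\mu\rho^2$. By the linearization behind (8), $s(y)$ minimizes this expression to within some $\epsilon=O(1/N)$, $\epsilon>0$. Adding the resulting inequalities for $y$ and $y+1$ gives $\kappa(s(y+1)-s(y))\le2\epsilon<\kappa$. Hence $s(\cdot)$ is nonincreasing.

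Let $s_1>\dots>s_q$ be its values, where $q\le2Y+1$. Let $y_j$ be the last $y$ with $s(y)=s_j$, and put $\Delta_j=\kappa(s_j-s_{j+1})$ for $j<q$. Then
$$\Delta_jy_j-\epsilon\le A(s_{j+1})-A(s_j)\le\Delta_j(y_j+1)+\epsilon .$$
Choose corrections with $d(s_1)=0$ and $|d(s_{j+1})-d(s_j)|\le2\epsilon$, such that the same difference for $A+d$ lies strictly between $\Delta_jy_j$ and $\Delta_j(y_j+1)$. On the rest of the class put $d=(4Y+2)\epsilon$. For every $|y|\le Y$, the true best reply $s(y)$ is now the unique minimizer of $A(s)+d(s)+\kappa sy$.

Doing this for all classes defines functions $d_i$ on $K_i$ with $|d_i|\le C_4/N$. Put $\tilde\Phi(x)=\Phi_t(x)+\sum_id_i(x_i)$ and $\tilde\varphi(u)=\min\{\tilde\Phi(x):u(x)=u\}$.

*Step 2: the corrections do not accumulate.* We claim that
$$\big|(\tilde\varphi-\varphi_t)(u)-(\tilde\varphi-\varphi_t)(u')\big|\le C_5/N\qquad\forall u,u'\in\mathcal U. \tag{10}$$
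Let $x$ attain $\varphi_t(u)$ and let $x'$ attain $\tilde\varphi(u')$. Take an inclusion-minimal set $I$ of players with $\sum_{i\in I}(x_i-x_i')=u-u'$.

The summands lie in the finite set $\rho\mathbb Z^m\cap2B$. The multiplicity vectors of the minimal multisets with a given sum form an antichain, and every antichain in $\mathbb N^n$ is finite (Dickson's lemma). Since $u-u'$ takes $O(1)$ values, $\#I=O(1)$.

Exchange the strategies of the players in $I$ between $x$ and $x'$. This exchanges the two aggregates and preserves the sum of the two values of $\Phi_t$. Therefore
$$\varphi_t(u')+\tilde\varphi(u)\le\varphi_t(u)+\tilde\varphi(u')+2C_4\,\#I/N .$$
Reversing the roles of $u$ and $u'$ proves (10).

*Step 3: the equilibrium.* Set $H=C_2+2C_4+C_5$ and let $\tilde x$ minimize $\tilde\Phi$ on $X_0$. By (10), every $x'\in X_0$ satisfies
$$\tilde\Phi(x')-\tilde\Phi(\tilde x)\ge\varphi_t(u(x'))-\min\varphi_t-C_5/N. \tag{11}$$
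Taking $x'=\tilde x$ shows that $u(\tilde x)\in\mathcal U_t$. Then (7) gives $|u(\tilde x)|\le W$.

Let $x'$ be a unilateral deviation from $\tilde x$. If $u(x')$ is off the line, (11) gives $\Phi_t(x')-\Phi_t(\tilde x)>C_2/N$, and by (8) the deviation is unprofitable. If $u(x')$ is on the line, the deviator stays in its class. Its strategy in $\tilde x$ minimizes $\tilde\Phi$ over that class, so by Step 1 it is a true best reply there. Hence $\tilde x$ is an NE.

This proves the bound in each cell. In any bounded region of $\mathbb R^m$ the exceptional tariffs thus have measure $O(N^{-2})$, and the Borel–Cantelli lemma gives the second assertion.

*Step 4: optimality.* Let $m=3$ and $G(\sigma)=|\sigma|^2+\sigma_1\sigma_2\sigma_3$ near the origin. Cut off the cubic term smoothly at a small scale, so that Assumption 2 holds. In Lemma 3 take
$$a_0=0,\quad a_1=-a_2=(0,0,\tfrac12),\quad v_1=(\tfrac12,0,0),\quad v_2=(0,\tfrac12,0),$$
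and $k=\lfloor bN\rfloor$ with $b>0$ small. Then
$$U_1(p,q)=\frac p{2N}+\frac q{8N^2},\qquad U_2(p,q)=\frac q{2N}-\frac p{8N^2}.$$
The lemma applies with $\beta=1/(8N^2)$. It yields, inside a fixed bounded region, a set of tariffs without an NE whose measure is of order $N^{-2}$. ∎

## V. CONCLUSIONS

We studied exact pure equilibria of large aggregative games without convexity. Among prices with Lipschitz Jacobian, gradients are precisely those for which a random common linear-quadratic tariff gives every large population an NE with high probability. The proof reduces the game to a monotone variational inequality in the first two moments of the strategies. For strongly monotone gradient prices and separated strategies, a linear tariff suffices, and an NE is reached for most tariffs in $O(\log N)$ rounds. For lattice strategies the exceptional fraction is then $O(N^{-2})$, which is sharp.

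Two questions remain. The price in Theorem 2(c) depends on $N$, so for a fixed smooth price and arbitrary compact sets we only know that the worst case order lies between $N^{-2}$ and $N^{-1}$. It would also be useful to replace step 4 of Algorithm 1 by a procedure that is polynomial in the horizon $m$.
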